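\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}

\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Rectified Gram matrix bounds on the local Lipschitz constants of affine-ReLU functions}
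\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we derive a closed-form upper bound on the local Lipschitz constant of an affine-ReLU function with $n$ inputs and $m$ neurons. The bound comes from applying the ReLU to a Gram matrix of the weights and biases. It never exceeds the bounds of Avant and Morgansen, and it can be smaller by a factor of order $\sqrt m$. It also carries a guarantee for every layer: the Euclidean radius it certifies is within a factor $3\min(n^{1/4},m^{1/6})$ of the true one. We show that the earlier analytical bounds, and all semidefinite relaxations whose quadratic constraints involve two neurons at a time, can lose a factor $\min(n^{1/2},m^{1/4})$, up to a logarithm. Under the planted clique conjecture, no polynomial-time method improves our exponent $1/4$ in the input dimension.
\end{abstract}

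\section{Introduction}

\subsection{Introduction}

A neural network can respond strongly to a slight change of its input \cite{Szegedy}, and local Lipschitz constants give a way to rule this out near a given input. Avant and Morgansen \cite{AM20} proposed to bound these constants one affine-ReLU layer at a time. Their main result \cite[Theorem 2]{AM20} encloses the pre-activations in nested boxes and averages the spectral norms belonging to the most positive corners.

The corner of a box describes a situation in which every neuron that can be switched on is switched on. In high dimensions, a single perturbation may be able to switch on only a few of these neurons. Semidefinite relaxations are more expensive, and we will see that the standard ones can miss this effect too. In this paper we capture it with one inequality that involves all inactive neurons together, and we prove how far the resulting bound can be from the truth.

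\subsection{Related work}

The bound of \cite{AM20} was sharpened in \cite{AM21}, where each row of the weight matrix is scaled by a secant slope of the ReLU. Neurons that stay inactive are also exploited in \cite{Huang,Muthukumar}. Optimization-based bounds include LipSDP \cite{Fazlyab}, its version with local slopes \cite{Xu}, and the program of Ebihara et al.\ \cite{Ebihara}, which uses all pairwise products of the linear constraints of the ReLU and comes with an a posteriori test of exactness. Copositive multipliers \cite{Ebihara,Noori} are stronger but intractable in general, and moment hierarchies are studied in \cite{Chen}. We are not aware of an a priori guarantee like ours for any of the polynomial-time methods.

Several of our tools come from other problems. Guth, Maldague and Urschel \cite{GMU} estimate the $2\to q$ norm of a matrix by testing its rows and its top singular vector. Hopkins and Tiegel \cite{HT} reach the factor $n^{1/4-1/(2q)}$ for even $q$ with a longer list that includes the coordinate vectors. Our tightness proof adapts this method of test directions to a function that is not homogeneous. The contribution of the inactive neurons resembles the penalized sparse PCA objective of \cite{Journee}, and entrywise thresholding of a covariance matrix is an established method for that problem \cite{DM}. We also use Maurey's sampling argument \cite{Pisier}. Our hardness proof follows the use of planted cliques for sparse PCA and restricted isometries \cite{BR,KZ}, combined with row products of random matrices \cite{Rudelson}.

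\subsection{Contributions}

Our main contribution is a bound that improves on those of \cite{AM20,AM21} (Theorem \ref{thm:bound}) and loses at most a factor $3\min(n^{1/4},m^{1/6})$ in the Euclidean radius, with no assumption on the weights or biases (Theorem \ref{thm:tight}). More computation reduces this factor further (Theorem \ref{thm:hier}). We prove unconditionally that the bounds of \cite{AM20,AM21,Huang} and the semidefinite programs of \cite{Fazlyab,Xu,Ebihara} have a polynomially larger worst-case loss, for square as well as wide layers (Theorem \ref{thm:sdp}). Finally, we show that the exponent $1/4$ is optimal under the planted clique conjecture (Theorem \ref{thm:hard}).

\subsection{Notation}

Vectors and matrices are bold, and scalars are not. The symbol $\norm{\cdot}$ is the Euclidean or spectral norm, and an empty matrix has norm zero. The function $\relu(s)=\max(s,0)$ acts entrywise on vectors and on matrices. The rows of $\A$ are $\ba_i^T$, and a subscript $S$ selects the rows or entries indexed by $S$. We write $\be_j$ for the coordinate vectors and $\one$ for the vector of ones.

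\section{Affine-ReLU functions}

Let $\A\in\mathbb{R}^{m\times n}$ and $\bb\in\mathbb{R}^m$. As in \cite{AM20}, the nominal input is absorbed into $\bb$, so that $\x$ is a perturbation. The change of the output, and the vector of activation thresholds, are
\[
\f(\x)=\relu(\A\x+\bb)-\relu(\bb),\qquad \bt=\relu(-\bb).
\]
We call neuron $i$ \emph{inactive} if $b_i<0$. In that case $f_i(\x)=\relu(\ba_i^T\x-t_i)$, and therefore
\begin{equation}\label{eq:ray}
0\le f_i(c\x)\le c\,f_i(\x)\qquad(0\le c\le1).
\end{equation}
Every neuron, inactive or not, satisfies $f_i(\x)\ge\ba_i^T\x-t_i$. Applying this to $\pm\x$ gives $|\ba_i^T\x|\le t_i+(f_i(\x)^2+f_i(-\x)^2)^{1/2}$. So for any set $T$ of neurons,
\begin{equation}\label{eq:sym}
\norm{\A_T\x}\le\norm{\bt_T}+\sqrt2\,\max\bigl(\norm{\f(\x)},\norm{\f(-\x)}\bigr).
\end{equation}

\section{Lipschitz constants}

\subsection{Local Lipschitz constant and tightness}

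Let the domain $\X$ contain $\zero$ and lie in the ball $\{\norm{\x}\le\epsilon\}$, where $\epsilon>0$. The local Lipschitz constant of \cite{AM20}, and the largest change of the output over the ball, are
\[
L(\X)=\sup_{\x\in\X\setminus\{\zero\}}\frac{\norm{\f(\x)}}{\norm{\x}},\qquad
\Delta(\epsilon)=\max_{\norm{\x}\le\epsilon}\norm{\f(\x)}.
\]
The second quantity is the one bounded in \cite{Ebihara}. When $\X$ is the whole ball we write $L(\epsilon)$. An upper bound $V\ge L(\epsilon)$ certifies that $\Delta(\epsilon)\le\epsilon V$. We say that $V$ is \emph{$\rho$-tight} if
\[
\epsilon V\le\Delta(\rho\epsilon).
\]
This implies $V\le\rho L(\rho\epsilon)$. Its practical meaning is as follows: if the output truly stays within some tolerance up to radius $r$, then a $\rho$-tight bound certifies that tolerance at radius $r/\rho$. There is a reason to measure the loss in the radius. By Theorem \ref{thm:hard}, we cannot expect any efficient bound to satisfy $V\le n^{C}L(\epsilon)$ for a constant $C$.

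\subsection{Existing upper bounds}

Let $l_i=\sup_{\x\in\X}\ba_i^T\x\ge0$. Let $\overline{\R}(\beta)$ be the diagonal matrix whose $i$th entry is $1$ if $b_i+\beta l_i\ge0$ and $0$ otherwise. For $0=\beta_0<\dots<\beta_q=1$, Theorem 2 of \cite{AM20} bounds $L(\X)$ by
\[
U_{\rm nest}=\sum_{j=1}^q(\beta_j-\beta_{j-1})\norm{\overline{\R}(\beta_j)\A}.
\]
The bound of \cite{AM21} is $\norm{\R\A}$, where the matrix of secant slopes can be written as $\R=\diag(r_i)=\int_0^1\overline{\R}(\beta)\,d\beta$. We record these known bounds in the form we need.

\begin{prp}\label{prp:old}
Consider an affine-ReLU function and its domain $\X$. Then $|f_i(\x)|\le r_i|\ba_i^T\x|$ for all $i$ and all $\x\in\X$, and $\norm{\R\A}\le U_{\rm nest}$.
\end{prp}
\begin{proof}
The value $f_i(\x)$ is $\ba_i^T\x$ times the length of $\{\beta\in[0,1]: b_i+\beta\ba_i^T\x\ge0\}$, and this length is at most $r_i$. Also $\norm{\R\A}\le\int_0^1\norm{\overline{\R}(\beta)\A}\,d\beta\le U_{\rm nest}$, because the integrand is non-decreasing.
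\end{proof}

\section{Rectified Gram matrices}

\subsection{A joint constraint on inactive neurons}

For a set $S$ of inactive neurons, we define
\[
\G_S=\A_S\A_S^T-\epsilon^{-2}\,\bb_S\bb_S^T.
\]
The matrix $\relu(\G_S)$ has no entry for the pair $i,j$ unless the inner product $\ba_i^T\ba_j$ exceeds $t_it_j/\epsilon^2$. The following lemma shows that all weaker correlations can be ignored, however many there are.

\begin{lem}\label{lem:gram}
Consider a set $S$ of inactive neurons. If $\norm{\x}\le\epsilon$, then $\norm{\f_S(\x)}^2\le\norm{\relu(\G_S)}\,\norm{\x}^2$.
\end{lem}
\begin{proof}
Let $\z=\f_S(\x)\ge\zero$. For each $i\in S$ we have $z_i\,\ba_i^T\x=z_i^2+t_iz_i$, so $\z^T\A_S\x=\norm{\z}^2+\bt_S^T\z$. Both terms on the right are non-negative. By Cauchy--Schwarz,
\[
\norm{\z}^4+(\bt_S^T\z)^2\le\norm{\x}^2\norm{\A_S^T\z}^2.
\]
Using $\norm{\x}\le\epsilon$ and then $\z\ge\zero$, we get
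\[
\norm{\z}^4\le\norm{\x}^2\,\z^T\G_S\z\le\norm{\x}^2\,\z^T\relu(\G_S)\z\le\norm{\x}^2\norm{\relu(\G_S)}\norm{\z}^2.\qedhere
\]
\end{proof}

\subsection{Far and near neurons}\label{sec:split}

Lemma \ref{lem:gram} works best when the thresholds are large, and the spectral norm works best when they are small. For $\kappa\ge0$, we therefore split the neurons into the \emph{far} set and the \emph{near} set
\[
S_\kappa=\{i:\ \kappa t_i>\epsilon\norm{\ba_i}\},\qquad T_\kappa=\{1,\dots,m\}\setminus S_\kappa.
\]
All far neurons are inactive, and $S_0$ is empty.

We will compare both parts with actual values of $\f$. Our \emph{test directions} are the vectors $\pm\be_j$, the normalized non-zero rows $\ba_i/\norm{\ba_i}$, and $\pm\bv$, where $\bv$ is a unit vector with $\norm{\A_{T_\kappa}\bv}=\norm{\A_{T_\kappa}}$. For $\rho>0$, let
\begin{equation}\label{eq:M}
M=\frac1\epsilon\max_{\text{test directions }\bu}\norm{\f(\rho\epsilon\bu)}\ \le\ \frac{\Delta(\rho\epsilon)}{\epsilon}.
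\end{equation}

\begin{lem}\label{lem:far}
Consider the far set $S=S_\kappa$. If $\rho\ge2\kappa$, then $\norm{\relu(\G_S)}\le M^2/8$.
\end{lem}

\begin{lem}\label{lem:near}
Consider the near set $T=T_\kappa$, and let $\kappa\ge1$ and $\rho\ge3$. If $\rho\kappa\ge3\sqrt n$ or $\rho^2\kappa\ge9\sqrt m$, then $\norm{\A_T}^2\le M^2/2$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:upper}.

\section{Upper bounds}

\subsection{The closed-form bound and its tightness}

For a set $S$ of inactive neurons, with $T$ the set of all other neurons, we define
\begin{equation}\label{eq:U}
U_S=\sqrt{\norm{(\R\A)_T}^2+\bigl\lVert\relu\bigl(\A_S\A_S^T-\epsilon^{-2}\bb_S\bb_S^T\bigr)\bigr\rVert},
\qquad U=\min_{\kappa\ge0}U_{S_\kappa}.
\end{equation}
The sets $S_\kappa$ are nested, so the minimum has at most $m+1$ candidates. The next two theorems are our main results.

\begin{thm}\label{thm:bound}
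Consider an affine-ReLU function and its domain $\X$. For every set $S$ of inactive neurons, $L(\X)\le U_S$. Moreover,
\[
L(\X)\le U\le\norm{\R\A}\le U_{\rm nest}.
\]
\end{thm}
\begin{proof}
Write $\norm{\f(\x)}^2=\norm{\f_T(\x)}^2+\norm{\f_S(\x)}^2$. Bound the first term by Proposition \ref{prp:old} and the second by Lemma \ref{lem:gram}. The choice $\kappa=0$ gives $U\le\norm{\R\A}$.
\end{proof}

As an example, take $\A=[\,2\I\ \ \one\,]\in\mathbb{R}^{m\times(m+1)}$, $\bb=-\one$, and the unit ball. With all neurons in $S$ we have $\G_S=4\I$. Evaluating $\f$ at $\ba_1/\sqrt5$ gives a lower bound on $L(1)$, and we find
\[
\sqrt5-1\le L(1)\le U\le2,\qquad\text{whereas}\qquad U_{\rm nest}\ge\norm{\R\A}=(1-1/\sqrt5)\sqrt{m+4}.
\]

\begin{thm}\label{thm:tight}
Consider any affine-ReLU function on a Euclidean ball of any radius $\epsilon$. The bound $U$ is $\rho$-tight with
\[
\rho=3\min(n^{1/4},m^{1/6}).
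\]
More precisely, one of at most $2n+m+2$ explicit perturbations of length $\rho\epsilon$ changes the output by at least $\epsilon U$.
\end{thm}
\begin{proof}
Let $\kappa=\rho/3\ge1$. If $\kappa=n^{1/4}$ then $\rho\kappa=3\sqrt n$, and if $\kappa=m^{1/6}$ then $\rho^2\kappa=9\sqrt m$. So Lemmas \ref{lem:far} and \ref{lem:near} both apply. Since $0\le r_i\le1$, they give $U^2\le M^2/2+M^2/8\le M^2$. The claim follows from \eqref{eq:M}.
\end{proof}

The bound also controls the usual two-point Lipschitz constant on the ball. That constant is at most $\max_{\norm{\x}\le\epsilon}\norm{\A_{P(\x)}}$, where $P(\x)=\{i:\ba_i^T\x+b_i\ge0\}$. This maximum is the intractable bound of \cite[Proposition 2]{AM20}. For $i\in P(\x)$ and a unit vector $\bu$, we have $|f_i(\x+\epsilon\bu)-f_i(\x-\epsilon\bu)|\ge\epsilon|\ba_i^T\bu|$. Hence the maximum is at most $2\Delta(2\epsilon)/\epsilon$, which is at most four times the bound $U$ for radius $2\epsilon$.

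\subsection{More expensive bounds with a smaller loss}

For an integer $1\le k\le\min(m,n)$, let
\[
\omega=\min\bigl((n/k)^{1/4},(m/k)^{1/6}\bigr),\qquad \kappa=\omega\sqrt k,\qquad S=S_\kappa,\qquad T=T_\kappa.
\]
Form all sums of $k$ vectors $\ba_j/t_j$ with $j\in S$, allowing repetition. Let $\mathcal{D}_k$ consist of the non-zero sums, normalized to unit length. With an empty maximum read as zero, we define
\[
U^{(k)}=\sqrt{\norm{(\R\A)_T}^2+\epsilon^{-2}\max_{\bu\in\mathcal{D}_k}\norm{\f_S(\sqrt2\,\omega\epsilon\bu)}^2}.
\]
This takes one spectral norm and at most $m^k$ evaluations of the layer.

\begin{thm}\label{thm:hier}
Consider any affine-ReLU function on a Euclidean ball. Then $L(\epsilon)\le U^{(k)}$, and $U^{(k)}$ is $3\omega$-tight.
\end{thm}

Appendix \ref{app:upper} contains the proof.

\subsection{Computation and multiple layers}

Theorems \ref{thm:bound} and \ref{thm:tight} use only two values of $\kappa$, so three spectral norms suffice for both conclusions. For a convolution, $\relu(\G_S)$ is sparse, since its entry vanishes whenever two neurons have disjoint receptive fields.

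For a network, we propagate balls as in \cite{AM20}: a layer with input radius $\epsilon$ passes the radius $\epsilon U$ to the next layer, and the layer bounds are multiplied. The quantity $\norm{\R\A}$ is non-decreasing in $\epsilon$. By induction over the layers, neither our radii nor our product exceed those obtained from $\norm{\R\A}$ or $U_{\rm nest}$.

\section{Limits of other bounds}

The results of this section are proved in Appendix \ref{app:lower}.

\subsection{Semidefinite relaxations}

We say that $V\ge0$ has a \emph{pairwise certificate} if there is a polynomial identity
\begin{equation}\label{eq:cert}
\epsilon^2V^2-\norm{\z}^2=q_0(\x,\z)+\sum_{i<j}q_{ij}(\x,z_i,z_j),
\end{equation}
where all terms have degree at most two, $q_0\ge0$ everywhere, and $q_{ij}(\x,f_i(\x),f_j(\x))\ge0$ whenever $\norm{\x}\le\epsilon$. This allows every valid quadratic constraint on the whole input and two outputs.

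For instance, every $V\ge\norm{\R\A}$ has the certificate
\[
\epsilon^2V^2-\norm{\z}^2=\bigl(V^2\norm{\x}^2-\norm{\R\A\x}^2\bigr)+V^2\bigl(\epsilon^2-\norm{\x}^2\bigr)+\sum_i\bigl(r_i^2(\ba_i^T\x)^2-z_i^2\bigr).
\]
This covers \cite{AM20,AM21,Huang}. The diagonal slope constraints of \cite{Fazlyab,Xu} involve one neuron each. The program \cite[(18)]{Ebihara} uses the ball constraint, the equations $z_i(z_i-\ba_i^T\x-b_i)=0$, and products of two of the non-negative quantities $1$, $z_i$ and $z_i-\ba_i^T\x-b_i$ (written here for $\bb\le\zero$). So these methods also produce pairwise certificates. Full copositive multipliers and higher levels of moment hierarchies are outside this class.

\begin{thm}\label{thm:sdp}
Consider dimensions $m,n$ for which $k=\lfloor\min(n,\sqrt m)\rfloor$ is sufficiently large. There is an $m\times n$ affine-ReLU function such that, on the ball of radius $\epsilon=4$,
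\[
3/4\le L(\epsilon)\le U\le1,
\]
while every $V$ with a pairwise certificate satisfies $V\ge\sqrt k/32$ and fails to be $\rho$-tight for $\rho=\frac1{200}\sqrt{k/\log k}$.
\end{thm}

Up to a logarithm, Theorem \ref{thm:tight} thus lowers the worst-case loss from at least $n^{1/4}$ to $n^{1/6}$ for square layers, and from at least $n^{1/2}$ to $n^{1/4}$ for layers of unrestricted width.

\subsection{Polynomial-time bounds}

The \emph{planted clique conjecture} concerns two distributions on $N$-vertex graphs: $G(N,1/2)$, and $G(N,1/2)$ with a clique added on $\lceil N^{1/2-\delta}\rceil$ random vertices. It states that for no fixed $\delta>0$ can a randomized polynomial-time test tell them apart with error probability tending to zero.

\begin{thm}\label{thm:hard}
Assume the planted clique conjecture, and fix $\eta,C>0$. No randomized polynomial-time algorithm, given rational $\A$, $\bb$ and $\epsilon$, returns with probability at least $2/3$ a number $V$ such that
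\[
L(\epsilon)\le V\le n^C L(n^{1/4-\eta}\epsilon).
\]
In particular, no polynomial-time upper bound is $O(n^{1/4-\eta})$-tight on all layers.
\end{thm}

\subsection{Non-negative domains}

The other principal domain in \cite{AM20} is the non-negative part of the ball. Theorem \ref{thm:bound} holds there, but we should not expect an analogue of Theorem \ref{thm:tight}.

\begin{prp}\label{prp:pos}
Consider a bipartite graph with $n$ vertices on each side, and let $B$ be the largest number of edges in a complete bipartite subgraph. Let $\A$ have entry $1$ at edges and $-2n$ at non-edges, let $\bb=\zero$, and let $\X=\{\x\ge\zero:\norm{\x}\le\epsilon\}$. Then $B\le L(\X)^2\le4B$.
\end{prp}

Here $\f$ is positively homogeneous, so a bound that loses a factor $\rho$ in the radius of this domain estimates $B$ within $4\rho^2$. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $B$ within $n^{1-\eta}$ for a fixed $\eta>0$ \cite{Manurangsi}. Under these assumptions, a loss of $n^{1/2-\eta}$ is unattainable on non-negative domains.

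\section{Conclusion}

We have shown that rectifying a Gram matrix improves the analytical bounds for affine-ReLU functions. On Euclidean balls, the new bound has a polynomially smaller worst-case loss than the standard semidefinite relaxations, and its exponent in $n$ is optimal if the planted clique conjecture holds.

We have not shown that the exponent $1/6$ in $m$ is optimal, and our tightness guarantee concerns one layer rather than a whole network. We also report no simulations, so the size of the gain on trained networks remains to be measured.

\section{Broader Impact}

These results may help in certifying networks and in judging how conservative a certificate is. An implementation intended for certification must bound the spectral norms from above, which an unconverged power iteration does not do.

\appendix
\section{Appendix}

\subsection{Proofs of the upper bounds}\label{app:upper}

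Replacing $\bb$ by $\bb/\epsilon$ turns $\f(\x)$ into $\f(\epsilon\x)/\epsilon$. We may therefore take $\epsilon=1$ throughout this subsection.

\begin{proof}[Proof of Lemma \ref{lem:far}]
The matrix $\mathbf{H}=\relu(\G_S)$ is symmetric, so its norm is its spectral radius. This is at most the largest row sum of the similar non-negative matrix $\diag(\bt_S)^{-1}\mathbf{H}\diag(\bt_S)$. For $j\in S$, put $\bp_j=\ba_j/t_j$, so that $\norm{\bp_j}<\kappa$. The $j$th row sum is
\[
\sum_{i\in S}\frac{t_i}{t_j}\relu(\ba_i^T\ba_j-t_it_j)=\sum_{i\in S}t_i\relu(\ba_i^T\bp_j-t_i).
\]
For $s\ge t\ge0$ we have $(2s-t)^2=(2(s-t)+t)^2\ge8t(s-t)$. So the row sum is at most $\norm{\f_S(2\bp_j)}^2/8$. This is zero if $\ba_j=\zero$. Otherwise $2\bp_j$ points in the test direction $\ba_j/\norm{\ba_j}$ and has length at most $\rho$, and \eqref{eq:ray} gives $\norm{\f_S(2\bp_j)}\le M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
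By \eqref{eq:sym}, each $\bu\in\{\bv,\be_1,\dots,\be_n\}$ satisfies
\begin{equation}\label{eq:test}
\rho\norm{\A_T\bu}\le\norm{\bt_T}+\sqrt2M.
\end{equation}
Recall also that $\norm{\ba_i}\ge\kappa t_i$ for $i\in T$.

Suppose that $\rho\kappa\ge3\sqrt n$. The Frobenius norm of $\A_T$ is at least $\kappa\norm{\bt_T}$, so some column satisfies $\norm{\A_T\be_j}\ge\kappa\norm{\bt_T}/\sqrt n$. For this column, \eqref{eq:test} gives $3\norm{\bt_T}\le\norm{\bt_T}+\sqrt2M$, that is, $\norm{\bt_T}\le M/\sqrt2$. Now \eqref{eq:test} with $\bu=\bv$ gives $\norm{\A_T}\le3M/(\sqrt2\rho)\le M/\sqrt2$.

Suppose instead that $\rho^2\kappa\ge9\sqrt m$. If $i\in T$ and $t_i>0$, the test direction $\ba_i/\norm{\ba_i}$ gives
\[
M\ge\rho\norm{\ba_i}-t_i\ge(\rho\kappa-1)t_i\ge\tfrac23\rho\kappa\,t_i.
\]
Hence $\norm{\bt_T}\le3\sqrt m\,M/(2\rho\kappa)\le\rho M/6$. Then \eqref{eq:test} with $\bu=\bv$ gives $\norm{\A_T}\le(1/6+\sqrt2/3)M\le M/\sqrt2$.
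\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
Let $\sigma=\sqrt2\,\omega$ and $\lambda=\max_{\norm{\x}\le1}\norm{\f_S(\x)}$. By \eqref{eq:ray}, $\norm{\f_S(\x)}\le\lambda\norm{\x}$ on the unit ball. In view of Proposition \ref{prp:old}, the inequality $L(1)\le U^{(k)}$ is clear if $\lambda=0$. Otherwise it suffices to find $\bu\in\mathcal{D}_k$ with $\norm{\f_S(\sigma\bu)}\ge\lambda$.

Let $\x$ attain $\lambda$, and put $\y=\f_S(\x)/\lambda$, $\bg=\A_S^T\y$ and $\tau=\bt_S^T\y>0$. Then $\y$ is a non-negative unit vector, and
\[
\lambda=\bg^T\x-\tau\le\norm{\bg}-\tau.
\]
Draw $k$ independent indices from $S$, choosing $j$ with probability $t_jy_j/\tau$. Let $\bp$ be the average of the corresponding vectors $\ba_j/t_j$, each of which has norm less than $\kappa$. Then $\E\bp=\bg/\tau$. Since $\norm{\bg}/\tau\ge1$ and $\kappa^2/k=\omega^2\ge1$,
\[
\E\norm{\bp}^2\le\norm{\bg}^2/\tau^2+\kappa^2/k\le\sigma^2\norm{\bg}^2/\tau^2.
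\]
It follows that $\E[\sigma\bg^T\bp-\norm{\bg}\norm{\bp}]\ge0$. The expression in brackets vanishes at $\bp=\zero$, and $\bp$ is not always zero. So it is non-negative for some non-zero outcome $\bp$. For $\bu=\bp/\norm{\bp}\in\mathcal{D}_k$ we obtain
\[
\norm{\f_S(\sigma\bu)}\ge\y^T(\sigma\A_S\bu-\bt_S)=\sigma\bg^T\bu-\tau\ge\norm{\bg}-\tau\ge\lambda.
\]

For tightness, let $\rho=3\omega\ge3$. Then $\rho\kappa=3\sqrt n$ or $\rho^2\kappa=9\sqrt m$, so Lemma \ref{lem:near} bounds the first term of $(U^{(k)})^2$ by $\Delta(\rho)^2/2$. Since $\sigma\le\rho/2$, \eqref{eq:ray} bounds the second term by $\Delta(\rho)^2/4$.
\end{proof}

\subsection{Proofs of the limits}\label{app:lower}

\begin{lem}\label{lem:rip}
Consider an affine-ReLU function with $\bb=-\one$, and a positive integer $s$. If every submatrix of $\A$ with at most $s$ rows has norm at most $K$, then $L(r)\le K$ for $0<r\le\sqrt s/K$.
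\end{lem}
\begin{proof}
Let $\norm{\x}\le r$. If $s$ neurons had $\ba_i^T\x>1$, their rows would give $s<K^2r^2\le s$. So the support $P$ of $\f(\x)$ has fewer than $s$ elements, and $\norm{\f(\x)}\le\norm{\A_P\x}\le K\norm{\x}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
We construct a $k^2\times k$ layer with $\bb=-\one$. Padding $\A$ with zero rows and columns changes none of $L$, $\Delta$ and $U$. A certificate for the padded layer gives one for the original layer when the extra variables are set to zero.

\emph{The layer.} Choose the entries of $\A$ independently and uniformly from $\{\pm1/\sqrt k\}$, so that the rows are unit vectors. By Hoeffding's inequality, with probability at least $1-2k^4e^{-k/512}$,
\begin{equation}\label{eq:coh}
|\ba_i^T\ba_j|\le1/16\qquad\text{for all }i\ne j.
\end{equation}
For a set $P$ of $k$ rows and fixed unit vectors $\y,\bu$, the same inequality shows that $\y^T\A_P\bu>3\sqrt{\log k}$ has probability at most $k^{-9k/2}$. The unit sphere has a $1/4$-net with at most $9^k$ points, and $\norm{\A_P}$ is at most twice the maximum of $\y^T\A_P\bu$ over the net. There are at most $k^{2k}$ sets $P$. So for large $k$ we can fix $\A$ satisfying \eqref{eq:coh} and $\norm{\A_P}\le6\sqrt{\log k}$ for all $P$.

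The input $4\ba_1$ shows that $L(4)\ge3/4$. With all neurons in $S$, \eqref{eq:coh} gives $\relu(\G_S)=\frac{15}{16}\I$, so $U\le1$.

\emph{A global distribution.} Let $p=1/(64k)$. Take independent centered Gaussian vectors $\x$ and $\boldsymbol{\xi}$ with covariances $32p\I$ and $(\frac p8-p^2)\one\one^T+\frac{3p}4\I$. Set $\z=p\one+\A\x/16+\boldsymbol{\xi}$. For $i\ne j$, the moments are
\begin{equation}\label{eq:mom}
\begin{gathered}
\E\x=\zero,\qquad \E\x\x^T=32p\I,\qquad \E z_i\x=2p\,\ba_i,\\
\E z_i=\E z_i^2=p,\qquad \E z_iz_j=\tfrac p8(1+\ba_i^T\ba_j).
\end{gathered}
\end{equation}

\emph{Local distributions.} Fix $i\ne j$. We now produce a distribution of $\x$ on the ball of radius $4$ under which $(\x,f_i(\x),f_j(\x))$ has the same moments. Put $g=\ba_i^T\ba_j$ and $w=p(1+g)/8$, and define
\[
\x_{ij}=\frac{2(\ba_i+\ba_j)}{1+g},\qquad \x_i=\frac{14\ba_i-2\ba_j}{7-g},\qquad \x_j=\frac{14\ba_j-2\ba_i}{7-g}.
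\]
By \eqref{eq:coh}, their squared norms are below $9$, $6$ and $6$. We also have $\ba_i^T\x_{ij}=\ba_i^T\x_i=2$ and $|\ba_i^T\x_j|<1$, and the same with $i,j$ exchanged. So $(f_i,f_j)$ equals $(1,1)$, $(1,0)$ and $(0,1)$ at these three points, and vanishes at their negatives.

Give mass $w$ to each of $\pm\x_{ij}$, and mass $p-w=p(7-g)/8$ to each of $\pm\x_i$ and $\pm\x_j$. The total mass is at most $4p$. The second moment matrix $\mathbf{Q}$ of these six points has trace at most $2(9w+12(p-w))\le24p$. Therefore $32p\I-\mathbf{Q}$ is positive semidefinite, and its trace is at most $32pk=1/2$. For each vector $\bu$ of an orthonormal eigenbasis of this matrix, give half of the eigenvalue as mass to each of $\pm\bu$. Put the remaining mass at the origin. Both neurons output zero at all of these added points. Since $w\x_{ij}+(p-w)\x_i=2p\ba_i$, and likewise for $j$, all moments in \eqref{eq:mom} are matched.

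\emph{The gap.} The polynomials in \eqref{eq:cert} have degree at most two. So the local distributions show that $\E q_{ij}\ge0$ under the Gaussian distribution, and clearly $\E q_0\ge0$. Taking expectations in \eqref{eq:cert} gives $16V^2\ge k^2p$, that is, $V\ge\sqrt k/32$. Finally, for $\rho=\frac1{200}\sqrt{k/\log k}$, Lemma \ref{lem:rip} with $s=k$ and $K=6\sqrt{\log k}$ gives
\[
\Delta(4\rho)\le4\rho K=0.12\sqrt k<\sqrt k/8\le4V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We use the following consequence of the restricted isometry theorem for bounded orthonormal systems \cite[Theorem 12.31]{FR}. There is an absolute constant $c>0$ with the following property. Let $\phi_1,\dots,\phi_m$ be orthonormal $\pm1$-valued functions on a probability space, and let $\zeta_1,\dots,\zeta_n$ be independent samples. Then, with probability tending to one as $m\to\infty$, every submatrix of $(\phi_i(\zeta_j))_{i,j}$ with at most $cn/\log^4m$ rows has norm at most $\sqrt{2n}$.

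Suppose the algorithm exists. Since $L$ is non-decreasing, we may assume that $\eta<1/4$ and that $C$ is an integer. Taking the median of $n$ runs makes its success probability tend to one. Let $d=8C+8$.

Given a graph on $N$ vertices, fix disjoint vertex sets $W_0,\dots,W_d$ of size $n=\lfloor N/(d+1)\rfloor$. Let $g_{uv}$ be $1$ for an edge and $-1$ for a non-edge. The layer has one input for each $v\in W_0$ and one neuron for each $(u_1,\dots,u_d)\in W_1\times\dots\times W_d$, so $m=n^d$. We set
\[
A_{(u_1,\dots,u_d),v}=\prod_{h=1}^d g_{u_hv},\qquad \bb=-\one,\qquad k=\lceil n^{1/4-\eta/2}\rceil^2,\qquad \epsilon=2/\sqrt k.
\]
These data are rational and can be computed in polynomial time.

\emph{No planted clique.} The vectors $\zeta_v=(g_{uv})_{u\in W_1\cup\dots\cup W_d}$, for $v\in W_0$, are independent uniform sign vectors. The rows of $\A$ evaluate distinct multilinear monomials at them, and such monomials are orthonormal. So with probability tending to one, Lemma \ref{lem:rip} applies with $K=\sqrt{2n}$ and $s=\lfloor cn/\log^4m\rfloor$. Here $\sqrt s/K$ is of order $1/\log^2n$, while $n^{1/4-\eta}\epsilon\le2n^{-\eta/2}$. For large $n$ it follows that $V\le n^C\sqrt{2n}<n^{C+1}$.

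\emph{A planted clique of size $\lceil N^{1/2-\eta/2}\rceil$.} The number of clique vertices in each $W_h$ is hypergeometric with mean of order $n^{1/2-\eta/2}$, whereas $k=O(n^{1/2-\eta})$. By Chebyshev's inequality, every $W_h$ contains at least $k$ of them with probability tending to one. Let $\x$ equal $2/k$ on $k$ clique vertices of $W_0$ and zero elsewhere, so that $\norm{\x}=\epsilon$. At least $k^d$ neurons are indexed by clique vertices only, and each of them has $\ba_i^T\x=2$ and $f_i(\x)=1$. For large $n$ we have $\epsilon\le1$ and $k\ge n^{1/4}$, so
\[
V\ge L(\epsilon)\ge k^{d/2}\ge n^{C+1}.
\]

Comparing $V$ with $n^{C+1}$ therefore distinguishes the two distributions, contrary to the conjecture. The last claim of the theorem follows by using $\eta/2$ and $C=1$, because a $\rho$-tight bound satisfies $V\le\rho L(\rho\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:pos}]
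Taking $\x$ proportional to the indicator of the columns of an optimal subgraph gives $L(\X)^2\ge B$. Conversely, let $\x\ge\zero$ be non-zero and let $Z=\{j:x_j\ge\norm{\x}_1/(2n)\}$. These coordinates carry at least half of $\norm{\x}_1$, so $\norm{\x}_1\le2\sqrt{|Z|}\,\norm{\x}$. A row with a non-neighbor in $Z$ has $\ba_i^T\x\le0$. There are at most $B/|Z|$ other rows, and each has $\ba_i^T\x\le\norm{\x}_1$. Hence $\norm{\f(\x)}^2\le4B\norm{\x}^2$.
\end{proof}

\end{document}
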